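\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\renewcommand{\epsilon}{\varepsilon}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Adaptive Stepsizes Do Not Remove the Logarithm from the\\
Expected Last-Iterate Error of the Stochastic Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, under the standard finite-variance assumption, no stepsize rule gives the projected stochastic subgradient method an anytime expected last-iterate error of order $o\bigl(\sqrt{\log n/(n\log\log n)}\bigr)$.
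The rule may be randomized, may inspect the current stochastic subgradient, and may even know the objective.
Hence adaptivity improves on the best fixed schedule by at most a factor of order $\sqrt{\log\log n}$.
For deterministic rules that see only subgradients, the lower bound persists under i.i.d.\ sampling with arbitrarily small variance.
In the two remaining cases, randomized rules under i.i.d.\ sampling and deterministic rules without noise, we obtain the rate $O(1/\sqrt n)$ at every $n$.
\end{abstract}

\section{Introduction}

Let $\cX\subset\R^d$ be a closed convex set of diameter at most $D$, let $f$ be a convex function that attains its minimum on $\cX$, and write $\Delta(x)\coloneqq f(x)-\min_{\cX}f$.
Starting from $X_1\in\cX$, the projected stochastic subgradient method computes
\begin{equation}\label{eq:update}
    X_{t+1}=\Pi_{\cX}(X_t-\eta_tG_t).
\end{equation}
The usual assumption on the oracle is that, given the history $\cF_t$ before the $t$-th call,
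\begin{equation}\label{eq:oracle}
    \E[G_t\mid\cF_t]\in\partial f(X_t),
\qquad
    \E\bigl[\norm{G_t}^2\mid\cF_t\bigr]\le b^2.
\end{equation}
For $\eta_t\propto1/\sqrt t$, the worst-case order of $\E[\Delta(X_n)]$ is $(\log n)/\sqrt n$ \cite{ShamirZhang,Harvey}.
Jain, Nagaraj and Netrapalli~\cite{JNN} removed the logarithm when $n$ is known in advance, and conjectured that no stepsize sequence can do so otherwise.
Kornowski and Shamir~\cite[Theorems~3 and~5]{KS} proved the conjecture: the schedule $\eta_t=D/\bigl(b\sqrt{t(1+\log t)}\bigr)$ guarantees
\begin{equation}\label{eq:KS}
    \E[\Delta(X_n)]\le3bD\sqrt{\frac{1+\log n}{n}}
\qquad\text{for every $n$,}
\end{equation}
and no fixed schedule has a better order, even without noise.

Beretta, Cesari and Colomboni~\cite{BCC} showed that the schedule $\gamma/\sqrt t$ loses a logarithm on the real line under bounded i.i.d.\ noise, and concluded that the schedule itself can be the cause of the loss.
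This suggests asking whether the loss disappears once the stepsizes are free to react to what the method observes.

We call \emph{stepsize rule} any prescription
\[
    \eta_t=\Phi_t(U,G_1,\dots,G_t)\ge0,
\]
where $U$ is an $\cF_1$-measurable random seed and the Borel maps $\Phi_t$ may depend on $d$, $\cX$, $X_1$, $b$ and $D$, but not on the time $n$ at which the error is measured.
The rule is \emph{deterministic} if it ignores $U$.
AdaGrad-Norm, clipping, normalization and adaptive warm restarts of the stepsize are all deterministic rules.

In this paper, we prove that for every stepsize rule there are infinitely many $n$ for which some instance satisfying \eqref{eq:oracle} has
\begin{equation}\label{eq:main}
    \E[\Delta(X_n)]\ge c\,bD\sqrt{\frac{\log n}{n\log\log n}},
\end{equation}
where $c>0$ is an absolute constant.
The objective is a weighted sum of planar norms in dimension at most $\log n$, and it is fixed before the rule.
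The bound therefore also covers rules that use exact function values, the optimal value, or line searches.

We then determine how far the oracle can be restricted.
An oracle satisfying \eqref{eq:oracle} is \emph{stationary} if the law of $G_t$ given $\cF_t$ is $Q(X_t,\cdot)$ for a fixed kernel $Q$, as happens under i.i.d.\ sampling, and it is \emph{exact} if $G_t\in\partial f(X_t)$.
The table gives the factor by which the best anytime guarantee exceeds the minimax rate $bD/\sqrt n$ \cite{NY}.
Entries with a star are determined up to a factor of order $\sqrt{\log\log n}$, with \eqref{eq:KS} as the upper bound.
\begin{center}
\begin{tabular}{l|lll}
 & exact oracles & stationary oracles & all oracles in \eqref{eq:oracle}\\
\hline
fixed schedules & $\sqrt{\log n}$ \cite{KS} & $\sqrt{\log n}$ \cite{KS} & $\sqrt{\log n}$ \cite{KS}\\
deterministic rules & $1$ (Theorem~\ref{thm:exact}) & $\sqrt{\log n}^{\,*}$ (Theorem~\ref{thm:stationary}) & $\sqrt{\log n}^{\,*}$ (Theorem~\ref{thm:general})\\
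randomized rules & $1$ (Theorem~\ref{thm:exact}) & $1$ (Theorem~\ref{thm:skip}) & $\sqrt{\log n}^{\,*}$ (Theorem~\ref{thm:general})
\end{tabular}
\end{center}
Without noise, then, the logarithm is due only to fixing the stepsizes in advance.
Any positive variance brings it back for every deterministic rule.
We do not close the gap between \eqref{eq:KS} and \eqref{eq:main}.
Both of our lower bounds use rare large values of the noise, so they also leave open the case of uniformly bounded noise.

The lower bounds in \cite{Harvey,KS,BCC,BCCP1,BCCP2} concern stepsizes fixed in advance, and \cite{AdaGrad} treats one specific adaptive rule.
Peng, Tang and Jia~\cite{PTJ} prove a lower bound for gradient-dependent rules under heavy-tailed noise, but for time-uniform guarantees, whereas \eqref{eq:main} concerns the expectation at a single deterministic time.
Our first construction uses, at many scales, the nearly flat cone of \cite{BCC}, together with rare shocks timed to the horizon as in Beretta et al.~\cite{BCCP1}.
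Its new ingredients are a way of forcing the rule to accept the shocks and a recursion that makes recovery from a shock as hard as the original problem.
The second construction uses a resisting oracle \cite{NY}, convex interpolation \cite{THG}, a rise of the objective of the kind found in \cite{Harvey}, and the familiar device of hiding a change of mean in a rare event (see, e.g., \cite{DLLO}).
There, the new point is that the rule can be kept from seeing the rise.

\section{The finite-variance lower bound}\label{sec:general}

The construction has one plane for each time scale.
The subgradient in the plane of the current scale is delivered only inside rare large answers, each of which also points into the plane of a shorter scale.
To make progress, the rule has to follow these answers.
Close to the horizon the oracle inserts one more of them, and the rule is left with a copy of the original problem at the shorter scale.

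Fix an integer $K\ge2$, let $\epsilon\coloneqq1/128$ and $m_{-1}\coloneqq0$, and for $0\le k\le K$ set
\[
    m_k\coloneqq4^k(k!)^2,
\qquad
    a_k\coloneqq\epsilon\sqrt{k/m_k},
\qquad
    R_k\coloneqq2^{k-K}.
\]
For $x=(x^0,\dots,x^K)\in(\R^2)^{K+1}$, define
\begin{equation}\label{eq:objective}
    f(x)\coloneqq\sum_{k=0}^Ka_k\norm{x^k},
\qquad
    \cX\coloneqq\bigl\{x:\norm{x^k}\le R_k\text{ for every }k\bigr\}.
\end{equation}
Then $\min_{\cX}f=0$, the diameter of $\cX$ is less than $3$, and $\Pi_{\cX}$ acts on each plane separately.
Let $u_k(x)$ be the unit vector of the $k$-th plane in the direction of $x^k$, or a fixed unit vector of that plane if $x^k=0$.
Let $u_k^\perp(x)$ be its rotation by a right angle within the plane.
The vector $g(x)\coloneqq\sum_ka_ku_k(x)$ belongs to $\partial f(x)$ and has norm at most $\epsilon$.

For $k\ge1$, let $I_k\coloneqq\{\lfloor k/2\rfloor,\dots,k-1\}$, a set of size $\ell_k\coloneqq\lceil k/2\rceil$.
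For $i\in I_k$, let $J_{ki}\coloneqq\sqrt{km_i}$, and note that
\begin{equation}\label{eq:small}
    a_kJ_{ki}=\epsilon k\sqrt{m_i/m_k}\le\epsilon\,2^{i-k}.
\end{equation}
With $\xi$ a fresh Rademacher variable and all vectors evaluated at the query point, put
\[
    W_{ki}\coloneqq a_k(J_{ki}^2-1)\,u_k+\xi J_{ki}\,(u_k^\perp+u_i^\perp).
\]
A \emph{routine answer} of level $k$ equals $g+W_{ki}$ with probability $1/(\ell_kJ_{ki}^2)$, for each $i\in I_k$, and equals $g-a_ku_k$ with the remaining probability.
Its mean is $g$.

We define oracles $O_{k,j}$, for $m_{k-1}<j\le m_k$, by recursion on $k$.
The oracle $O_{0,1}$ always returns $g$.
For $k\ge1$, the oracle $O_{k,j}$ gives routine answers of level $k$, with one exception.
If its $t$-th call satisfies $m_{i-1}<j-t\le m_i$ for some $i\in I_k$, necessarily unique, then, independently of the past:
\begin{itemize}
    \item with probability $q_{ki}\coloneqq1/(4J_{ki}^2)$ it \emph{strikes}: it returns $g+W_{ki}$, and from the next call on it acts as a fresh copy of $O_{i,j-t}$;
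    \item with probability $q_{ki}$ it \emph{quits}: it returns $g-W_{ki}$, and returns $g$ at all later calls;
    \item otherwise it gives a routine answer.
\end{itemize}
Every answer has conditional mean $g(X_t)$.
By \eqref{eq:small} we have $\norm{W_{ki}}^2\le3J_{ki}^2$, so the conditional second moment is at most $\epsilon^2+a_k^2+3+3/2$.
Thus \eqref{eq:oracle} holds with $b=3$.
Moreover, the probability that $O_{k,j}$ ever strikes or quits is at most
\begin{equation}\label{eq:half}
    \sum_{i\in I_k}2q_{ki}m_i=\frac{\ell_k}{2k}\le\frac12.
\end{equation}
We write $\E_{k,j}$ for the expectation when the oracle is $O_{k,j}$.

\begin{lemma}\label{lem:recursion}
For every $0\le k\le K$, every starting point $X_1\in\cX$, and every stepsize rule, which may depend on $f$ and $k$ but not on $j$,
\[
    \sum_{j=m_{k-1}+1}^{m_k}\E_{k,j}\bigl[f(X_{j+1})\bigr]
\ge
    \frac{m_ka_k}{16}\,\norm{X_1^k}.
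\]
\end{lemma}

\begin{proof}
We use induction on $k$.
The case $k=0$ is trivial because $a_0=0$.
Let $k\ge1$, and set
\[
    r\coloneqq\norm{X_1^k},
\qquad
    \tilde\eta_t\coloneqq\min\{\eta_t,3a_kr\}.
\]
We first show that, whenever $G_t=g+W_{ki}$,
\begin{align}
    \min\{\norm{X_t^k},r\}-\min\{\norm{X_{t+1}^k},r\}&\le a_kJ_{ki}^2\,\tilde\eta_t,\label{eq:progress}\\
    \norm{X_{t+1}^i}&\ge J_{ki}\,\tilde\eta_t.\label{eq:damage}
\end{align}
Write $a=a_k$, $J=J_{ki}$ and $\rho=\norm{X_t^k}$.
Before the projection, the new norm $\rho'$ in the $k$-th plane satisfies
\[
    (\rho')^2=(\rho-\eta_taJ^2)^2+\eta_t^2J^2,
\]
and $\min\{\norm{X_{t+1}^k},r\}=\min\{\rho',r\}$ because $r\le R_k$.
Hence the left side of \eqref{eq:progress} is at most $aJ^2\eta_t$.
Suppose that it is positive, so that $\rho'<\min\{\rho,r\}$.
Then $\eta_tJ<r$, and \eqref{eq:small} gives $\rho\le\rho'+\eta_taJ^2\le3r/2$.
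Also, $\rho'<\rho$ forces $\eta_t<2a\rho$.
Therefore $\eta_t=\tilde\eta_t$, which proves \eqref{eq:progress}.
In the $i$-th plane, the step has a component of length $\eta_tJ$ orthogonal to $X_t^i$, so $\norm{X_{t+1}^i}\ge\min\{\eta_tJ,R_i\}$.
By \eqref{eq:small} we have $3arJ\le R_i$, and \eqref{eq:damage} follows.

Let $\lambda_{ti}$ be the expectation of $\tilde\eta_t$ when the first $t-1$ answers are routine and the $t$-th is $g+W_{ki}$.
Define
\[
    P\coloneqq\frac{a_k}{\ell_k}\sum_{t=1}^{m_k/2}\sum_{i\in I_k}\lambda_{ti}.
\]

\emph{Case 1: $P\le r/2$.}
The answer $g-a_ku_k$ does not move the $k$-th component.
So, if all answers are routine, \eqref{eq:progress} gives $\E\bigl[\norm{X_{j+1}^k}\bigr]\ge r-P\ge r/2$ for every $j\le m_k/2$.
The decisions to strike or quit are taken independently of the past, with deterministic probabilities.
Conditionally on there being no strike and no quit, the run under $O_{k,j}$ therefore has the law of the routine run.
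By \eqref{eq:half}, $\E_{k,j}[f(X_{j+1})]\ge a_kr/4$ for $m_{k-1}<j\le m_k/2$.
There are at least $m_k/4$ such indices, and the claim follows.

\emph{Case 2: $P>r/2$.}
Each time $t$ contributes at most $3a_k^2r$ to $P$.
In particular $P\le\frac32\epsilon^2kr$, so $k\ge2$, and every $i\in I_k$ satisfies $i\ge k/3$.
The times $t\le m_{k-1}$ contribute at most $3a_k^2m_{k-1}r\le r/4$ in total, whence
\begin{equation}\label{eq:large-steps}
    \sum_{t=m_{k-1}+1}^{m_k/2}\sum_{i\in I_k}\lambda_{ti}
\ge
    \frac{\ell_kr}{4a_k}
\ge
    \frac{kr}{8a_k}.
\end{equation}
Fix a pair $(t,i)$ in this sum.
For $m_{i-1}<j'\le m_i$, the index $j=t+j'$ lies in $(m_{k-1},m_k]$.
Let $A_t$ be the event that the first $t-1$ answers are routine answers of level $k$ and the oracle strikes at call $t$.
Under $O_{k,j}$, this event has probability at least $q_{ki}/2$, by \eqref{eq:half}.
Given $A_t$, the law of $(U,G_1,\dots,G_t)$ is the one that defines $\lambda_{ti}$, whatever the value of $j'$.
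Given also $(U,G_1,\dots,G_t)$, the later stepsizes follow a rule that does not depend on $j'$, the starting point is $X_{t+1}$, and the oracle is $O_{i,j'}$.
The induction hypothesis and \eqref{eq:damage} therefore give
\[
    \sum_{j'=m_{i-1}+1}^{m_i}\E_{k,t+j'}\bigl[f(X_{t+j'+1})\mathbf 1_{A_t}\bigr]
\ge
    \frac{q_{ki}}2\cdot\frac{m_ia_i}{16}\cdot J_{ki}\lambda_{ti}
=
    \frac{\epsilon}{128}\sqrt{\frac ik}\,\lambda_{ti}
\ge
    \frac{\epsilon}{256}\,\lambda_{ti}.
\]
For each $j$, the events $A_t$ are disjoint, and the pair $(j,t)$ determines $(i,j')$.
Summing over $(t,i)$ and using $f\ge0$ and \eqref{eq:large-steps}, we obtain
\[
    \sum_{j=m_{k-1}+1}^{m_k}\E_{k,j}\bigl[f(X_{j+1})\bigr]
\ge
    \frac{\epsilon kr}{2048\,a_k}
=
    \frac{m_ka_kr}{2048\,\epsilon}
=
    \frac{m_ka_kr}{16}.
\qedhere
\]
\end{proof}

The main result is the top level of this recursion.

\begin{theorem}\label{thm:general}
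Let $K$ be sufficiently large, let $f$ and $\cX$ be as in \eqref{eq:objective}, and let $X_1\in\cX$ satisfy $\norm{X_1^K}=1$.
For every stepsize rule, possibly randomized and possibly depending on $f$, there exist a time $n$ with $m_{K-1}<n\le m_K+1$ and an oracle satisfying \eqref{eq:oracle} with $b=3$ such that
\[
    \E[\Delta(X_n)]\ge2^{-13}\sqrt{\frac{\log n}{n\log\log n}}.
\]
The dimension $2K+2$ is at most $\log n$.
The same bound holds if the projection is omitted from \eqref{eq:update}.
\end{theorem}

\begin{proof}
For $k=K$, the right side in Lemma~\ref{lem:recursion} equals $2^{-11}\sqrt{Km_K}$.
Since $\sum_{j=1}^{m_K}(j+1)^{-1/2}\le2\sqrt{m_K}$, some $n=j+1$ in the stated range satisfies $\E_{K,j}[f(X_n)]\ge2^{-12}\sqrt{K/n}$.
For large $K$ we have $2K+2\le\log n\le3K\log K$, hence $K\ge\log n/(3\log\log n)$.
Without the projection, the proof of Lemma~\ref{lem:recursion} applies with $R_k=\infty$ for all $k$.
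\end{proof}

\section{The stationary-oracle lower bound}\label{sec:stationary}

The oracles of Section~\ref{sec:general} keep track of time.
Against deterministic rules this is unnecessary, and a very small variance is enough.
We first simulate the rule on answers that are exact subgradients of some convex function.
We then raise the function along the simulated trajectory, changing its subgradients so little that the change can be hidden in a rare event.

Fix $\sigma\in(0,1]$, a deterministic rule, and a power of two $N$ that is sufficiently large in terms of $\sigma$.
Let $B\coloneqq\lceil32\sigma^{-2}\log N\rceil$, let $K$ be the largest integer with $B^K\le N^{1/4}$, and set
\[
    H\coloneqq N^{-1/4},
\qquad
    \theta_t\coloneqq\frac1{\sqrt{Kt}},
\qquad
    \epsilon\coloneqq\frac1{32}\sqrt{\frac KN}.
\]
Note that $\log N/(5\log\log N)\le K\le\log N$.
Let $\cX$ be the product of two unit balls of $\R^N$, write $X_t=(z_t,y_t)$, and let $X_1=0$.
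The objective will be
\begin{equation}\label{eq:objective2}
    f(z,y)\coloneqq\epsilon z(N)+\max\{0,z(1),\dots,z(N-1)\}+h(y),
\end{equation}
for a convex function $h\ge0$ with $h(0)=0$, so that $\min_{\cX}f=-\epsilon$.

We define a \emph{reference run} by feeding the rule the following answers.
Call a time $t$ \emph{new} if $t=1$ or $\eta_{t-1}>0$.
At a time that is not new, the previous answer is repeated.
Let $t_0$ be the first new time larger than $N/K$, or $\infty$ if there is none.
At the $j$-th new time before $t_0$, the answer is $(\epsilon e_N+e_j,0)$.
From $t_0$ on, it is $(\epsilon e_N,v_t)$, with $v_t$ chosen as follows.

The times from $t_0$ on are divided into consecutive \emph{blocks}, numbered $1,2,\dots$
Time $t$ receives the weight
\[
    w_t\coloneqq\min\Bigl\{\eta_t^2/H^2,\;1-\textstyle\sum_sw_s\Bigr\},
\]
where $s$ ranges over the earlier times of the same block.
If the weights of the block now sum to $1$, the block ends and is called \emph{fast}.
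Otherwise, if the sum of $\theta_s^2$ over the block has reached $H^2$, it ends and is called \emph{slow}.

We also keep a stack, initially empty.
When a block begins, it removes the top entry, if there is one, and the block named by that entry is its \emph{partner}.
When a fast block ends, it pushes two copies of its own number.
Let $\cM_t$ consist of the times before $t$ in the block of $t$, together with all times in its partner.
At a new time $t\ge t_0$, we choose $v_t\in\R^N$ with $\norm{v_t}=3$ such that, for every $s\in[t_0,t)$ with $\eta_s>0$,
\begin{equation}\label{eq:gram}
    \ip{v_t,v_s}=-A_{ts},
\qquad
    A_{ts}\coloneqq\frac{\theta_tw_s}{\eta_s}\,\mathbf 1\{s\in\cM_t\}.
\end{equation}
These times $s$ list each previously chosen vector exactly once.

Let $S_\beta$ be the height of the stack after block $\beta$, with $S_0=0$, and let $Z_\beta\coloneqq S_\beta-\beta/2$.
The run stops at the first time $n$ at which one of the following holds, checked in this order:
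\begin{enumerate}
    \item[(i)] $n>t_0$ and $\eta_{n-1}>H$;
    \item[(ii)] a block $\beta^*$ has ended at time $n-1$, and $Z_{\beta^*}-\min_{\beta\le\beta^*}Z_\beta\ge B^K$;
    \item[(iii)] $n=N$.
\end{enumerate}
Let $n'\coloneqq n-1$ in case (i) and $n'\coloneqq n$ otherwise.
Answers are defined up to and including time $n'$.

\begin{lemma}\label{lem:reference}
The reference run is well defined and has the following properties.
\begin{enumerate}
    \item The Gram matrix of the vectors $v_t$, over the new times $t\in[t_0,n']$, has all its eigenvalues in $[1,16]$.
    \item We have $\sum_{t_0\le t<n'}\eta_t\le8\sqrt{N/K}$, and $y_t=-\sum_{t_0\le s<t}\eta_sv_s$ for every $t\le n'$.
    \item For $r,t\in[t_0,n']$ with $t$ new, $\ip{v_t,y_t-y_r}\ge0$. If $r\le t$, then
    \begin{equation}\label{eq:slack}
        \ip{v_t,y_t-y_r}=\theta_t\sum_{s\in\cM_t,\;s\ge r}w_s.
    \end{equation}
\end{enumerate}
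\end{lemma}

\begin{proof}
We have $\theta_t\le H$ for $t\ge t_0$, and $\eta_t\le H$ for $t_0\le t<n'$.
Only these stepsizes enter the proof.
Hence every block, complete or not, satisfies
\begin{equation}\label{eq:block}
    \sum\theta_t^2\le2H^2,
\qquad
    \sum\eta_t^2\le2H^2.
\end{equation}
Moreover $A_{ts}\le\theta_t\eta_s/H^2$, and for fixed $s$ the times $t$ with $s\in\cM_t$ lie in at most three blocks.
It follows that
\[
    \sum_sA_{ts}\eta_s\le2\theta_t,
\qquad
    \sum_tA_{ts}\theta_t\le6\eta_s.
\]
By the Schur test, the strictly lower triangular matrix $A$ has operator norm at most $\sqrt{12}<7/2$ at every stage of the construction.
The prescribed Gram matrix $9I-A-A^\top$ thus has its eigenvalues in $[2,16]$.
Since it is positive definite and has at most $N$ rows, each $v_t$ can be chosen as required.
This proves the first property.

A fast block raises $Z$ by an amount between $1/2$ and $3/2$, and a slow block lowers it by an amount in the same range.
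By the stopping condition (ii), $Z$ increases by at most $B^K+2$ over any sequence of consecutive complete blocks.
If such a sequence contains $p$ slow blocks, it therefore contains at most $3p+2B^K+4$ fast ones.
For a power of two $T$, the sum of $\theta_t^2$ over $[T,2T)$ is at most $1/K$, so this interval contains at most $1/(KH^2)$ slow blocks.
Allowing for two blocks that are incomplete or only partly inside it, \eqref{eq:block} gives
\[
    \sum_{t\in[T,2T)\cap[t_0,n')}\eta_t^2
\le
    2H^2\Bigl(\frac4{KH^2}+2B^K+6\Bigr)
\le
    \frac9K.
\]
By the Cauchy--Schwarz inequality, the corresponding stepsizes sum to at most $3\sqrt{T/K}$, and summing over $T\le N/2$ gives at most $8\sqrt{N/K}$.
At most $\log_2K+1$ of these intervals meet $[t_0,N)$.
So $\sum_{t_0\le t<n'}\eta_t^2\le1/16$ for large $N$, and the first property gives $\norm{\sum_{t_0\le s<t}\eta_sv_s}\le1$ for $t\le n'$.
The projection of the second component is therefore inactive, which proves the second property.

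Identity \eqref{eq:slack} now follows from \eqref{eq:gram}.
Finally, let $r>t$.
For a new time $\tau$, let $s(\tau)\ge\tau$ be the first time with a positive stepsize, and put $s=s(t)$.
If there is no such time before $r$, then $y_r=y_t$.
Otherwise,
\[
    \ip{v_t,y_t-y_r}=9\eta_s-\sum_{\tau>s\text{ new},\;s(\tau)<r}A_{\tau s}\,\eta_{s(\tau)}.
\]
Within one block, all but at most one of the times $s(\tau)$ belong to that block, so $\sum_\tau\eta_{s(\tau)}^2\le3H^2$.
By \eqref{eq:block}, each of the at most three relevant blocks contributes at most $\sqrt6\,\eta_s$ to the last sum.
Since $3\sqrt6<9$, the third property follows.
\end{proof}

It remains to choose $h$ and the oracle according to the way in which the run stopped.

\begin{theorem}\label{thm:stationary}
Let $\sigma\in(0,1]$, and let $N$ be a power of two that is sufficiently large in terms of $\sigma$.
For every deterministic stepsize rule, there exist a time $n\in[N/\log N,N]$, a convex function $f$ on the product of two unit balls of $\R^N$, and a stationary oracle such that:
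\begin{enumerate}
    \item the oracle satisfies \eqref{eq:oracle} with $b=5$, and its variance is at most $\sigma^2$ at every point;
    \item the iterates started at $X_1=0$ satisfy
    \[
        \E[\Delta(X_n)]\ge2^{-8}\sqrt{\frac{\log n}{n\log\log n}}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n$ be the stopping time of the reference run, so that $N/K<n\le N$.
By the lower bound on $K$, it suffices to obtain an expected error of at least $\frac1{64}\sqrt{K/n}$.

At the $j$-th new time before $t_0$, the coordinates $1,\dots,j-1$ of $z_t$ are negative and the coordinates $j,\dots,N-1$ vanish.
From $t_0$ on, all coordinates remain nonpositive.
So the first component of every answer is a subgradient of the part of \eqref{eq:objective2} that depends on $z$.
This description and the linear independence in Lemma~\ref{lem:reference} also show that the iterates at distinct new times up to $n'$ are distinct.
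Hence the reference answer is a function of the query point.
At points outside the reference run, our oracles return the subgradient of least norm.
In every case $h$ will be $4$-Lipschitz, so that $b=5$ is admissible.

\emph{Case} (iii).
Let $h(y)$ be the maximum of $0$ and of $\ip{v_t,y-y_t}$ over the new times $t\in[t_0,n']$.
By Lemma~\ref{lem:reference}, $h$ vanishes at $0$ and at each such $y_t$, with $0\in\partial h(0)$ and $v_t\in\partial h(y_t)$.
The reference answers thus define an exact stationary oracle.
Up to time $t_0$, we have $z_t=-\sum_{j\le N/K}c_j(\epsilon e_N+e_j)$ with $\sum_jc_j^2\le1$, so $z_t(N)\ge-\epsilon\sqrt{N/K}=-1/32$.
Afterwards this coordinate decreases by at most $8\epsilon\sqrt{N/K}=1/4$.
Hence $\Delta(X_N)\ge\epsilon/2=\frac1{64}\sqrt{K/N}$.

\emph{Case} (i).
The component of $v_{n-1}$ orthogonal to the vectors chosen before it has norm at least $1$, by Lemma~\ref{lem:reference}.
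Let $e$ be its direction, and add the function $-\ip{e,y}$ to the maximum that defined $h$ in the previous case.
This function vanishes at $y_t$ for all $t<n$, so the reference answers are still exact.
Taking the last projection into account,
\[
    \Delta(X_n)\ge h(y_n)\ge\frac{\eta_{n-1}}{1+3\eta_{n-1}}\ge\frac H4\ge\sqrt{\frac Kn}.
\]

\emph{Case} (ii).
The block $\beta^*$ is fast, so $n$ is new, and it opens block $\beta^*+1$.
Let $\alpha$ minimize $Z$ over $\{0,\dots,\beta^*\}$.
Since the run did not stop earlier, $Z_\beta\le Z_{\beta^*}$ for $\alpha\le\beta\le\beta^*$.
Also $S_\alpha\le S_{\beta^*}-B^K$, so the top $B^K$ entries of the stack after block $\beta^*$ were pushed by blocks later than $\alpha$.
For $1\le l\le K$, let $\gamma_l$ be the block named by the entry at depth $q_l\coloneqq B^{K+1-l}$, the top entry having depth $1$.
We record three facts.
\begin{enumerate}
    \item[(a)] That entry has not been removed, so every block in $(\gamma_l,\beta^*+1]$ has a partner, which is $\gamma_l$ or a later block.
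    \item[(b)] We have $S_{\gamma_l}\ge S_{\beta^*}-q_l+1$ and $Z_{\gamma_l}\le Z_{\beta^*}$, so there are at most $2q_l$ blocks in $[\gamma_l,\beta^*+1]$.
    \item[(c)] For $l<K$, at least $(q_l-q_{l+1}-3)/2\ge q_l/4$ fast blocks lie strictly between $\gamma_l$ and $\gamma_{l+1}$.
    If $\Gamma_l$ is the set of times strictly between these two blocks, then $V_l\coloneqq\sum_{s\in\Gamma_l}\eta_s^2\ge q_lH^2/4$.
\end{enumerate}
We let $h$ rise by $\theta_n$ across each block $\gamma_l$.
That is, we aim for the values
\[
    F_t\coloneqq\theta_n\sum_{l=1}^K\;\sum_{s\in\gamma_l,\;s<t}w_s,
\]
which are nondecreasing in $t$ and satisfy $F_{t_0}=0$ and $F_n=K\theta_n=\sqrt{K/n}$.

For a new time $t\in[t_0,n]$, let $k(t)$ be the number of blocks $\gamma_l$ that begin at or before $t$.
Let $\delta_t$ be the vector of least norm such that, for all $s\in[t_0,n)$ with $\eta_s>0$,
\[
    \ip{\delta_t,v_s}
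=
    \begin{cases}
        -\theta_n\eta_s/V_l, & s\in\Gamma_l\text{ for some }l<k(t),\\
        0, & \text{otherwise}.
    \end{cases}
\]
At times that are not new, put $\delta_t\coloneqq\delta_{t-1}$.
Lemma~\ref{lem:reference} gives $\norm{\delta_t}^2\le\sum_{l<k(t)}\theta_n^2/V_l$ at new times.
The $l$-th term appears only from block $\gamma_{l+1}$ on.
Using $\theta_n\le\theta_t$, \eqref{eq:block}, (b) and (c), we get
\begin{equation}\label{eq:hidden}
    \sum_{t=t_0}^n\norm{\delta_t}^2
\le
    \sum_{l=1}^{K-1}\frac{2q_{l+1}\cdot2H^2}{q_lH^2/4}
\le
    \frac{16K}B
\le
    \frac{\sigma^2}2.
\end{equation}

We claim that, for $r,t\in[t_0,n]$ with $t$ new,
\begin{equation}\label{eq:interpolation}
    F_t-F_r\le\ip{v_t+\delta_t,\,y_t-y_r}.
\end{equation}
If $r\ge t$, the left side is nonpositive, $\ip{\delta_t,y_t-y_r}=0$, and Lemma~\ref{lem:reference} applies.
Let $r<t$, and note that
\[
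    \ip{\delta_t,y_t-y_r}=\theta_n\sum_{l<k(t)}\frac1{V_l}\sum_{s\in\Gamma_l,\;s\ge r}\eta_s^2.
\]
A block $\gamma_l$ contributes at most $\theta_n$ to $F_t-F_r$, and it contributes only if $l\le k(t)$ and it ends at or after time $r$.
For $l<k(t)$, the $l$-th term of the last display then equals $\theta_n$.
It remains to bound the contribution of $\gamma_{k(t)}$, when there is one, by the right side of \eqref{eq:slack}.
This is immediate if $\gamma_{k(t)}$ is the block of $t$ or its partner, because $\theta_t\ge\theta_n$.
Otherwise, by (a), the partner is a fast block later than $\gamma_{k(t)}$.
It lies entirely after $r$ and has total weight $1$, so the right side of \eqref{eq:slack} is at least $\theta_n$.
This proves \eqref{eq:interpolation}.

Let $h(y)$ be the maximum of $0$ and of $F_t+\ip{v_t+\delta_t,y-y_t}$ over the new times $t\in[t_0,n]$.
By \eqref{eq:interpolation}, $h(y_t)=F_t$ and $v_t+\delta_t\in\partial h(y_t)$; in particular $h(0)=0$.
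At the reference point $X_t$, the oracle returns the reference answer, except that with probability $p_t\coloneqq\norm{\delta_t}^2/\sigma^2$ it adds $(0,\delta_t/p_t)$ to it.
Here $p_t\coloneqq0$ for $t<t_0$.
This oracle is stationary and unbiased, and its variance is at most $\sigma^2$.
By \eqref{eq:hidden}, the actual run coincides with the reference run up to time $n$ with probability at least $1/2$.
Hence $\E[\Delta(X_n)]\ge F_n/2=\frac12\sqrt{K/n}$.
\end{proof}

\section{The log-free upper bounds}\label{sec:upper}

We finish by showing that Theorem~\ref{thm:stationary} extends neither to randomized rules nor to $\sigma=0$.
For the first point, we adapt the classical idea of returning a random iterate (see, e.g., \cite{GL}).
A single random slowdown makes the last iterate a uniformly random one at every horizon.

\begin{theorem}\label{thm:skip}
Let $U$ be uniform on $(0,1)$, and let
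\[
    \eta_t\coloneqq\bigl(\lceil U(t+1)\rceil-\lceil Ut\rceil\bigr)\,\frac{D}{b\sqrt{\lceil Ut\rceil}}.
\]
For every stationary oracle and every $n\ge1$, we have $\E[\Delta(X_n)]\le\frac32\,bD/\sqrt n$.
\end{theorem}

\begin{proof}
Let $(Y_s)_{s\ge1}$ be the iterates for the schedule $D/(b\sqrt s)$.
The standard telescoping bound \cite{Zinkevich} reads
\[
    \sum_{s=1}^n\E[\Delta(Y_s)]\le\frac{bD\sqrt n}2+\frac{bD}2\sum_{s=1}^n\frac1{\sqrt s}\le\frac32\,bD\sqrt n.
\]
The sequence $\lceil Ut\rceil$ starts at $1$ and has increments in $\{0,1\}$.
By stationarity, given $U=u$, the iterate $X_n$ has the law of $Y_{\lceil un\rceil}$.
Since $\lceil Un\rceil$ is uniform on $\{1,\dots,n\}$, the claim follows.
\end{proof}

With exact subgradients, a rule can compute an upper bound on how much the objective has risen, and slow down as this bound approaches a barrier.
An argument of John--Nirenberg type \cite{JN} shows that slowing down costs only a constant factor in time.

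\begin{theorem}\label{thm:exact}
There is a deterministic stepsize rule such that $\Delta(X_n)\le102\,bD/\sqrt n$ for every exact oracle and every $n\ge1$.
\end{theorem}

\begin{proof}
By rescaling, assume $b=D=1$.
The rule works in epochs $i=0,1,\dots$
In epoch $i$, let $\lambda\coloneqq2^{-i}$, renumber the times from $1$, and set
\[
    \varphi_1\coloneqq0,
\qquad
    \varphi_t\coloneqq\min_{s<t}\bigl\{\varphi_s+\ip{G_t,X_t-X_s}\bigr\},
\qquad
    \eta_t\coloneqq\min\Bigl\{\lambda,\;\lambda-\frac{\varphi_t}{12}\Bigr\}.
\]
Once the stepsizes of the epoch sum to at least $1/\lambda$, let $p$ be the average of its iterates so far, weighted by their stepsizes.
The first later time $t$ with $\ip{G_t,X_t-p}\le\lambda$ becomes the first time of the next epoch.

Since $\varphi_{t+1}\le\varphi_t+\eta_t$, we have $\eta_{t+1}\ge\frac{11}{12}\eta_t>0$ within an epoch, and so $\varphi_t<12\lambda$.
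By convexity and induction on $t$, $f(X_t)\le f(X_1)+\varphi_t$.
The standard averaging bound gives $\Delta(p)\le(1+\sum\eta_t^2)/(2\sum\eta_t)\le\lambda$, so the next epoch starts with error at most $2\lambda$.
Epoch $0$ starts with error at most $1$.
Thus epoch $i$ starts with error at most $4\lambda$, and all its iterates have error at most $16\lambda$.

We now bound the length of the epoch.
After $p$ is defined, each step of the epoch decreases $\norm{X_t-p}^2$ by at least $2\lambda\eta_t-\eta_t^2\ge\lambda\eta_t$.
The stepsizes of the whole epoch therefore sum to at most $3/\lambda$.
Consider any finite initial segment of the epoch, and let $M(a)$ be the sum of those of its stepsizes that are at most $a$.
Fix $a\le\lambda/2$, and let $[s,t]$ be a maximal interval of the segment on which $\eta_r\le a$.
Then $s>1$, so $\eta_s\ge\frac{11}{12}a$, and
\[
    12\sum_{r=s}^t\eta_r(\eta_s-\eta_r)
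=
    \sum_{r=s}^t\eta_r(\varphi_r-\varphi_s)
\le
    \sum_{r=s}^t\eta_r\ip{G_r,X_r-X_s}
\le
    \frac12\sum_{r=s}^t\eta_r^2
\le
    \frac a2\sum_{r=s}^t\eta_r.
\]
Hence $\sum_{r=s}^t\eta_r(a-\eta_r)\le\frac a8\sum_{r=s}^t\eta_r$.
Summing over all such intervals gives $M(a/2)\le M(a)/4$.
Grouping the times according to the dyadic size of their stepsizes, the length of the segment is at most
\[
    \sum_{j\ge0}\frac{2^{j+1}}{\lambda}M(2^{-j}\lambda)
\le
    \frac3{\lambda^2}\Bigl(2+\sum_{j\ge1}2^{j+1}4^{1-j}\Bigr)
=
    \frac{30}{\lambda^2}.
\]
So every epoch ends, and a time $n$ of the original numbering that falls in epoch $i$ satisfies $n\le40/\lambda^2$.
We conclude that $\Delta(X_n)\le16\lambda\le102/\sqrt n$.
\end{proof}

\end{document}
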